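# Treatment Effect Risk: Inference from Mean-Square Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional value at risk (CVaR) of the conditional average treatment effect (CATE) bounds the average effect on the worst-affected $\alpha$-fraction of a population. Kallus showed that a debiased estimator of this bound is asymptotically normal if CATE is learned at rate $o(n^{-1/4})$ in the supremum norm. Machine-learning methods usually come with mean-square guarantees instead, and for these the known requirement is $o(n^{-3/8})$. We lower that requirement in two ways. First, if CATE has a density, a root-mean-square rate $n^{-\rho}$ with any $\rho>1/4$ suffices at almost every level $\alpha$. For $\rho\le3/8$, the regular levels at which it fails have Hausdorff dimension at most $3-8\rho$. Second, if the learner keeps its guarantee when run on a subpopulation, then $\rho>1/3$ suffices at every regular level, with a functional limit theorem for the CVaR curve. This uses a procedure that repeatedly refits the learner on its own level sets. Lower bounds show that no method can reduce either exponent or the dimension.

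## 1 Introduction

A change that helps on average can still hurt many of the people exposed to it. An analyst may therefore want to know the average effect on the worst-affected tenth or fifth of the population. This is the conditional value at risk (CVaR) of the individual treatment effect, and even a randomized experiment does not identify it. Kallus (2022a) bounded it above by the CVaR of the conditional average treatment effect (CATE) $\tau$, and constructed a debiased estimator of that bound. His main inference theorem (his Section 4.1) gives asymptotic normality and valid confidence intervals provided $\|\hat\tau-\tau\|_\infty=o_p(n^{-1/4})$.

The supremum norm is a real restriction. Flexible learners are trained on squared error and mostly analyzed in it, and they can be inaccurate wherever covariates are sparse. Jeong and Namkoong (2020) and Semenova (2023) impose similar conditions for this and related functionals. One can pass to mean-square error through the comparison inequalities of Audibert and Tsybakov (2007), as in Luedtke and van der Laan (2016) and Kallus (2022b). When $\tau(X)$ has a bounded density, the requirement then becomes $\|\hat\tau-\tau\|_2=o_p(n^{-3/8})$. The recent smoothing method of Whitehouse et al. (2026, Theorem 3.3) for optimal policy values arrives at the same exponent in that case.

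In this paper we show that $3/8$ is needed only at a thin set of levels, and that even there it can be avoided by calling the learner more than once. We first replace the supremum norm in Kallus's theorem by a smaller, local measure of error, and make the conclusion uniform in the level. We then bound the local error using only mean-square guarantees. For a learner with rate $n^{-\rho}$, the results are as follows.

| Guarantee on the learner | Levels covered | Sufficient | Source |
|---|---|---|---|
| Supremum norm | any regular level | $\rho>1/4$ | Kallus (2022a) |
| Mean square | any regular level | $\rho>3/8$ | known |
| Mean square | almost every level | $\rho>1/4$ | Theorem 4(a) |
| Mean square, also on subpopulations | every regular level | $\rho>1/3$ | Theorem 4(b) |

Theorems 5 and 6 show that the last two rows are sharp. The last row applies, in particular, to any learner whose risk bound does not depend on the covariate distribution.

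## 2 Problem Set Up and Definitions

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X$, treatment $A\in\{0,1\}$, and outcome $Y=Y^*(A)$. Treatment is unconfounded given $X$. Write $e(x)=\mathbb P(A=1\mid X=x)$, $\mu(x,a)=\mathbb E[Y\mid X=x,A=a]$, and $\tau(x)=\mu(x,1)-\mu(x,0)$. We use $P$ and $\|\cdot\|_2$ for integrals over a fresh observation with fitted functions held fixed, and often suppress the argument $X$.

**Assumption 1 (Overlap and boundedness).** $\bar e\le e\le1-\bar e$ for some $\bar e>0$, and $|Y|\le1/2$.

This is assumed throughout. The bound $1/2$ is a choice of units. All estimates are clipped so that $\bar e\le\hat e\le1-\bar e$, $|\hat\mu|\le1/2$, and CATE estimates lie in $[-1,1]$.

Let $F$ be the distribution function of $\tau(X)$, let $\beta_\alpha$ be its $\alpha$-quantile, and let $(u)_-=\min(u,0)$. Following Rockafellar and Uryasev (2000), the target is
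$$\Psi_\alpha=\operatorname{CVaR}_\alpha(\tau(X))=\sup_b\Big\{b+\tfrac1\alpha P(\tau-b)_-\Big\},$$
and the supremum is attained at $\beta_\alpha$.

**Definition 1 (Regular level).** Let $M\ge1$. A level $\alpha\in(0,1)$ is *$M$-regular* if $b=\beta_\alpha$ satisfies
$$P(|\tau-b|\le u)\le Mu\quad\text{for all }u>0,\tag{1}$$
$$F(b+u)-\alpha\ge u/M\ \text{ and }\ \alpha-F(b-u)\ge u/M\quad\text{for }0<u\le1/M.\tag{2}$$
It is *regular* if it is $M$-regular for some $M$.

An $M$-regular level has $F(\beta_\alpha)=\alpha$ and $\alpha\ge M^{-2}$. A level is regular whenever $F$ has a finite positive derivative at $\beta_\alpha$. This covers the setting of Kallus (2022a), who assumes continuous differentiability there and uses a nonzero derivative in estimating the quantile. If $\tau(X)$ has any density, then $0<F'(\tau(X))<\infty$ almost surely and $F(\tau(X))$ is uniform, so almost every level is regular.

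**Definition 2 (Local error).** The error of a function $g$ at a threshold $b$ is
$$R_b(g)=P\big[\,|g-\tau|\;\mathbb 1\{|\tau-b|\le2|g-\tau|\}\big].$$

An error counts only if it is comparable to the individual's distance from the threshold. Under (1), splitting on $|g-\tau|\le t$ gives $R_b(g)\le2Mt^2+P[|g-\tau|\mathbb 1\{|g-\tau|>t\}]$. Taking $t=\|g-\tau\|_\infty$ or $t=\|g-\tau\|_2^{2/3}$ yields the familiar comparison inequalities
$$R_b(g)\le2M\|g-\tau\|_\infty^2,\qquad R_b(g)\le(2M+1)\|g-\tau\|_2^{4/3}.\tag{3}$$
Inference will require $R_{\beta_\alpha}(\hat\tau)=o_p(n^{-1/2})$, so (3) accounts for the first two rows of the table.

**Example 1 (Errors in one band).** Let $\tau(X)=X$ be uniform on $[-1/2,1/2]$. For small $t$, let $g(x)=2\beta_\alpha-x$ if $|x-\beta_\alpha|\le t$, and $g(x)=x$ otherwise. Then $\|g-\tau\|_2^2=8t^3/3$, and the average effect in the group $\{g\le\beta_\alpha\}$ is $\Psi_\alpha+t^2/\alpha$. With $t=n^{-1/4}$, a root-mean-square error of order $n^{-3/8}$ causes a bias of order $n^{-1/2}$. However, all of the error sits in one narrow band, and levels farther than $t$ from $\alpha$ are unaffected.

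## 3 Bounds on the Local Error

Example 1 suggests two improvements. A learner cannot concentrate its error in many bands at once, and refitting within bands may prevent it from concentrating error in any.

### 3.1 Almost Every Level

Let $g_m$ be the output of a CATE learner on $m$ observations. Let $\mathcal N$ be the set of regular levels at which
$$R_{\beta_\alpha}(g_m)=o_p(m^{-1/2})\quad\text{along }m=2,4,8,\dots$$
fails. This set depends on the learner and the population, but is not random.

**Theorem 1 (Few exceptional levels).**

(i) If $\|g_m-\tau\|_2=O_p(r_m)$ with $\sum_j2^{j/2}r_{2^j}^2<\infty$, then $\mathcal N$ has Lebesgue measure zero.

(ii) If $\|g_m-\tau\|_2=O_p(m^{-\rho})$ with $1/4<\rho\le3/8$, then $\mathcal N$ has Hausdorff dimension at most $3-8\rho$.

For instance, $r_m=m^{-1/4}/\log m$ satisfies (i). For $\rho>3/8$, the set $\mathcal N$ is empty by (3).

**Remark 1 (Averaging over thresholds).** The proof starts from the fact that local error integrates to squared error: $\int R_b(g)\,db=4\|g-\tau\|_2^2$. This is a version of the representation of squared error as a mixture of threshold losses (Schervish, 1989; Ehm et al., 2016). We combine it with a covering argument at scale $m^{-1/4}$.

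### 3.2 Every Level, by Refitting

Theorem 1 does not protect a level fixed in advance, such as $\alpha=0.1$. For that we let the learner target a subpopulation. Given $m$ observations and a set $S$ of covariate values, it returns a function $g_{m,S}$. It may, for example, simply discard the observations outside $S$. Define
$$\mathcal E(m,t)=\sup_S\frac{\mathbb E\,P[(g_{m,S}-\tau)^2\mathbb 1_S]}{P(S)+t}.$$
The term $t$ discounts subpopulations of mass smaller than $t$.

> **Algorithm 1 (Refitting on level sets).**
> **Input:** $N$ observations, a learner, an integer $J\ge0$, and an odd integer $H$.
>
> 1. Form $(J+1)H$ disjoint blocks of size $m=\lfloor N/((J+1)H)\rfloor$. Set $h_{-1}=0$.
> 2. For $j=0,\dots,J$:
>    - Form the bins $S_{j,l}=\{x:l2^{-j}\le h_{j-1}(x)<(l+1)2^{-j}\}$, $l\in\mathbb Z$.
>    - Take $H$ unused blocks. For each bin, run the learner on each block with that bin as its target.
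>    - On each bin, let $h_j$ be the pointwise median of its $H$ fits.
> 3. Return $h_J$.

**Theorem 2 (Local error after refitting).** Let $t=2^{-J}$ and suppose $128\,\mathcal E(m,t)\le t^2$. With probability at least $1-2^{J+3}e^{-H/32}$, simultaneously for all $b$ and $M$ satisfying (1),
$$R_b(h_J)\le2Mt^2+2^{12}(J+1)(M+1)\,\mathcal E(m,t).$$

The bound is linear in mean squared error, whereas (3) involves its $2/3$ power. The difficulty is that the bins are built from imperfect fits. The proof tracks misplaced individuals at all distances at once, and shows that their contribution contracts from one round to the next.

**Assumption 2 (Rate on subpopulations).** There are $C_0\ge1$ and $\rho\in(0,1/2]$ with the following property. For every $S$ with $P(S)>0$ and every $k\ge1$, the learner's output $g$ on $k$ independent observations drawn conditionally on $X\in S$ satisfies
$$\mathbb E\,P[(g-\tau)^2\mid X\in S]\le C_0k^{-2\rho}.$$

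Conditioning on $X\in S$ leaves $e$, $\mu$ and $\tau$ unchanged. Any risk bound that holds for all covariate distributions therefore implies Assumption 2.

**Corollary 1.** Suppose Assumption 2 holds. Run Algorithm 1 using, for each fit, only the observations in its bin, and predict zero if there are none. Let $H$ be the least odd integer above $32\log N$. The following hold uniformly over $b$ satisfying (1) with a fixed $M$.

(i) If $\rho>1/3$ and $J=\lceil\log_2(N^{1/4}\log N)\rceil$, then $R_b(h_J)=o_p(N^{-1/2})$.

(ii) For any $\rho$, if $2^{-J}\asymp N^{-\rho/(1+\rho)}\log N$, then $R_b(h_J)=O_p(N^{-2\rho/(1+\rho)}\log^2N)$.

The choices in (i) depend only on $N$, and not on $\rho$, $C_0$, $M$ or the level. Each observation enters at most one fit.

**Remark 2 (Related algorithms).** Repeated regression on the level sets of a predictor is the form of the boosting algorithm of Globus-Harris et al. (2023), who use it for multicalibration and to reduce squared error. Shrinking bands around a decision boundary appear in active learning (Balcan et al., 2007). Taking a median of independent fits is a standard way to raise confidence. Our purpose is different: we accept a worse bound on overall squared error in order to spread the error evenly across thresholds.

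## 4 Inference

Define the usual doubly robust pseudo-outcome and the score of Kallus (2022a):
$$\Gamma=\mu(X,1)-\mu(X,0)+\frac{A-e(X)}{e(X)(1-e(X))}\{Y-\mu(X,A)\},$$
$$\phi_\alpha=\beta_\alpha+\tfrac1\alpha\mathbb 1\{\tau(X)\le\beta_\alpha\}(\Gamma-\beta_\alpha).$$
Then $P\phi_\alpha=\Psi_\alpha$. Algorithm 2 is his cross-fitted estimator with one change. We compute the quantile on held-out data, because a mean-square guarantee does not control fitted values at the training points.

> **Algorithm 2 (Estimate and confidence interval).**
>
> 1. Split the data evenly into a fixed number $K\ge2$ of folds. For each fold $k$, split the remaining data into two halves, and:
>    - Fit $\hat e^{(k)},\hat\mu^{(k)},\hat\tau^{(k)}$ on the first half.
>    - Let $\hat\beta^{(k)}_\alpha$ be the empirical $\alpha$-quantile of $\hat\tau^{(k)}(X)$ on the second half.
>    - For $i$ in fold $k$, let $\hat\phi_{\alpha,i}$ be the score with these four estimates substituted.
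> 2. Set $\hat\Psi_\alpha=\frac1n\sum_i\hat\phi_{\alpha,i}$ and $\widehat{\mathrm{se}}_\alpha^2=\frac1{n(n-1)}\sum_i(\hat\phi_{\alpha,i}-\hat\Psi_\alpha)^2$.
> 3. Return $\hat\Psi_\alpha$ and $\mathrm{CI}_\alpha=[\hat\Psi_\alpha\pm\Phi^{-1}(\frac{1+\gamma}2)\,\widehat{\mathrm{se}}_\alpha]$.

### 4.1 Local Robustness and Confidence Intervals

Write $\|\hat\mu-\mu\|_2$ for the sum of the errors in the two arms, and let $\Pi_n=\max_k\|\hat e^{(k)}-e\|_2\|\hat\mu^{(k)}-\mu\|_2$. We keep Kallus's conditions on these two nuisances:
$$\max_k\big(\|\hat e^{(k)}-e\|_2+\|\hat\mu^{(k)}-\mu\|_2\big)=o_p(1),\qquad\Pi_n=o_p(n^{-1/2}).\tag{4}$$
When $e$ is known, (4) asks only that $\hat\mu$ be consistent.

**Theorem 3 (Local error suffices).** Let $\mathcal A$ be any set of $M$-regular levels, and let $R_n=\max_k\sup_{\alpha\in\mathcal A}R_{\beta_\alpha}(\hat\tau^{(k)})$. Then
$$\sup_{\alpha\in\mathcal A}|\hat\Psi_\alpha-\Psi_\alpha|=O_p(n^{-1/2}+R_n+\Pi_n).\tag{5}$$
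If also (4) holds and $R_n=o_p(n^{-1/2})$, then
$$\sup_{\alpha\in\mathcal A}\Big|\hat\Psi_\alpha-\frac1n\sum_{i=1}^n\phi_\alpha(X_i,A_i,Y_i)\Big|=o_p(n^{-1/2}).\tag{6}$$
In that case $\sqrt n(\hat\Psi-\Psi)$ converges weakly in $\ell^\infty(\mathcal A)$ to a centered Gaussian process with covariance $\operatorname{Cov}(\phi_\alpha,\phi_{\alpha'})$, and
$$\mathbb P(\Psi_\alpha\in\mathrm{CI}_\alpha)\to\gamma\quad\text{for each }\alpha\in\mathcal A.\tag{7}$$

By (3), the condition $\|\hat\tau^{(k)}-\tau\|_\infty=o_p(n^{-1/4})$ implies $R_n=o_p(n^{-1/2})$. Theorem 3 thus reaches Kallus's conclusion under a weaker hypothesis, and uniformly in the level. Combining it with Section 3 gives our main result.

**Theorem 4 (Inference from mean-square rates).** Suppose (4) holds.

**(a)** Suppose $\tau(X)$ has a density. Let $\hat\tau^{(k)}=g_m$, where $m$ is the largest power of two not exceeding the training sample size.

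- If $\|g_m-\tau\|_2=o_p(m^{-1/4})$, then $\int_0^1|\mathbb P(\Psi_\alpha\in\mathrm{CI}_\alpha)-\gamma|\,d\alpha\to0$.
- If $\|g_m-\tau\|_2=O_p(m^{-1/4}/\log m)$, then (6) and (7) hold with $\mathcal A=\{\alpha\}$ for almost every $\alpha$.
- If $\|g_m-\tau\|_2=O_p(m^{-\rho})$ with $1/4<\rho\le3/8$, the regular levels at which they fail have Hausdorff dimension at most $3-8\rho$.

**(b)** Suppose Assumption 2 holds with $\rho>1/3$, and fit $\hat\tau^{(k)}$ as in Corollary 1(i). Then, for every $M$, statements (6) and (7) and the Gaussian process limit hold with $\mathcal A$ equal to the set of all $M$-regular levels.

Part (a) does not require the density to be bounded or continuous.

### 4.2 Sharpness of the Rates

We first show that a mean-square rate on the whole population cannot deliver more than Theorem 4(a). A *procedure* $T_n(\alpha)$ is any estimator, jointly measurable with $\alpha$, that uses the $n$ observations and any number of calls to the learner on data sets of at most $n$ points.

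**Theorem 5 (Exceptional levels are unavoidable).** Let $\rho>0$ and $\theta\in[0,1]$ satisfy $\theta<3-8\rho$. Let $\mathcal C\subset(0,1)$ be a compact set whose $t$-neighborhood has length $O(t^{1-\theta})$ as $t\to0$, and let $\nu$ be a probability measure on $\mathcal C$. For every procedure there are an experiment with $e=1/2$ and a learner such that:

- $\tau(X)$ has a continuous density that is positive at $\beta_\alpha$ for all $\alpha\in\mathcal C$;
- $\|g_m-\tau\|_2=O(m^{-\rho})$;
- $T_n(\alpha)-\Psi_\alpha$ is not $O_p(n^{-1/2})$ on a set of levels of $\nu$-measure at least $1/2$.

Three choices of $\mathcal C$ are of interest. An interval shows that $\rho<1/4$ can fail on a set of positive length. A self-similar Cantor set of dimension $\theta$ shows that $3-8\rho$ cannot be reduced, since every set charged by its natural measure has dimension at least $\theta$. A single point shows that $\rho<3/8$ can fail at any prescribed level. Hence part (b) of Theorem 4 needs some hypothesis, such as Assumption 2, beyond a rate on the whole population.

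Next we show that $1/3$ is the limit under Assumption 2. Fix $\alpha$. Let $\mathcal P_{s,d,M}$ consist of the experiments in which $e=1/2$, $X$ has any distribution on $[0,1]^d$, $\tau$ lies in the unit Hölder ball of order $s$, the level $\alpha$ is $M$-regular, and $F$ is continuously differentiable near $\beta_\alpha$.

**Theorem 6 (Minimax lower bound).** If $M$ is large enough, depending only on $\alpha,s,d$, then for every $\eta>0$,
$$\liminf_{n\to\infty}\ \inf_T\ \sup_{\mathcal P_{s,d,M}}\mathbb P\big(|T-\Psi_\alpha|>n^{-2s/(3s+d)-\eta}\big)\ge\tfrac12,$$
where the infimum is over all estimators.

On this class a single learner satisfies Assumption 2 with $\rho=s/(2s+d)$ (Section 4.3), and $2\rho/(1+\rho)=2s/(3s+d)$. The bounds in Corollary 1(ii) and (5) depend on the population only through the stated constants, so they hold uniformly over the class. For $\rho<1/3$ the optimal exponent is therefore $2\rho/(1+\rho)<1/2$, and Algorithms 1 and 2 attain it.

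**Remark 3 (Related lower bounds).** Theorem 5 treats the first stage as given, in the manner of Balakrishnan et al. (2023). It uses many scales to obtain one fixed population, as in the individual lower bounds of Györfi et al. (2002, Chapter 3). Theorem 6 uses moment matching (Lepski et al., 1999; Cai and Low, 2011).

The exponent $2s/(3s+d)$ also occurs in Audibert and Tsybakov (2007), as the optimal excess classification risk under a mild design condition. They attain it by minimizing classification error over a net of the known class. Corollary 1 attains it from a regression learner, at all thresholds at once. Their lower bound does not imply Theorem 6, because a scalar can be easier to estimate than the set defining it.

### 4.3 CATE Learners and Rates

In an experiment, $\tau$ is the regression function of the bounded variable $(A-e(X))Y/\{e(X)(1-e(X))\}$. For every covariate distribution, least squares over a finite bounded class $\mathcal G$ with $k$ observations has risk at most
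$$2\min_{g\in\mathcal G}\|g-\tau\|_\infty^2+C(1+\log|\mathcal G|)/k$$
(Györfi et al., 2002, Theorem 7.1). Hölder balls have $\varepsilon$-nets of log-size $O(\varepsilon^{-d/s})$, which gives Assumption 2 with $\rho=s/(2s+d)$. With no condition on the covariate density, the $3/8$ requirement reads $s>3d/2$. Theorem 4 needs $s>d$ for every regular level, and $s>d/2$ for almost every level.

The highly adaptive lasso has a mean-square guarantee of $n^{-1/3}$, up to logarithms, in any fixed dimension (Bibaut and van der Laan, 2019). That guarantee falls short of $3/8$, but it is enough for Theorem 4(a).

In observational studies the theorems are unchanged. The CATE learner's rate must then also account for the estimation of $e$.

## 5 Concluding Remarks

Inference on treatment effect risk does not need a uniformly accurate CATE estimate. A mean-square rate just beyond $n^{-1/4}$ serves at almost every level, and a rate beyond $n^{-1/3}$ that persists on subpopulations serves at every regular level. The refitting bound is not specific to CVaR. For example, the regret of treating when $g>0$ is at most $R_0(g)$, so Corollary 1 also bounds policy regret.

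We have not settled the boundary case $\rho=1/3$. Unlike Whitehouse et al. (2026), we do not allow an atom of $\tau(X)$ at the threshold. The sample splitting in Algorithm 1 was chosen for ease of proof, and we have not studied its finite-sample performance.

# Appendices

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Let $m$ range over powers of two. We choose $r_m$ with $\mathbb P(\|g_m-\tau\|_2\le r_m)\to1$, and a scale $t_m=o(m^{-1/4})$.

- In case (i), a convergent positive series stays convergent when its terms are multiplied by a sequence diverging slowly enough. We may therefore enlarge $r_m$ and choose $t_m$ so that $\sum_mr_m^2/t_m^2<\infty$.
- In case (ii), take $r_m=m^{-\rho}\log m$ and $t_m=m^{-1/4}/\log m$.

Put $\epsilon_m=|g_m-\tau|\,\mathbb 1\{\|g_m-\tau\|_2\le r_m\}$ and
$$w_m(b)=\mathbb E\,P\big[\epsilon_m\mathbb 1\{|\tau-b|\le3\epsilon_m\}\big].$$
By Fubini's theorem, $\int w_m=6\,\mathbb EP\epsilon_m^2\le6r_m^2$. Partition $\mathbb R$ into intervals of length $t_m$, and call one *bad* if $w_m>t_m^2$ throughout it. There are at most $6r_m^2/t_m^3$ bad intervals. Let $\mathcal B$ be the set of points that lie in a bad interval for infinitely many $m$.

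In case (i), the bad intervals have summable total length, so $\mathcal B$ is null. In case (ii), $\sum_mr_m^2t_m^{\theta-3}<\infty$ for every $\theta>3-8\rho$. For each $m_0$, the bad intervals with $m\ge m_0$ cover $\mathcal B$. Hence $\mathcal B$ has $\theta$-dimensional Hausdorff measure zero.

Now let $\alpha$ be $M$-regular with $\beta_\alpha\notin\mathcal B$. For all large $m$ there is $b$ with $|b-\beta_\alpha|\le t_m$ and $w_m(b)\le t_m^2$. If $\epsilon_m>t_m$ and $|\tau-\beta_\alpha|\le2\epsilon_m$, then $|\tau-b|\le3\epsilon_m$. Therefore
$$\mathbb E\,P\big[\epsilon_m\mathbb 1\{|\tau-\beta_\alpha|\le2\epsilon_m\}\big]\le2Mt_m^2+w_m(b)=o(m^{-1/2}).$$
Since $\epsilon_m=|g_m-\tau|$ with probability tending to one, Markov's inequality gives $\alpha\notin\mathcal N$.

Finally, by (1), two $M$-regular levels satisfy $|\alpha-\alpha'|\le M|\beta_\alpha-\beta_{\alpha'}|$. Thus $\mathcal N$ is a countable union, over integers $M$, of Lipschitz images of subsets of $\mathcal B$. Both claims follow. ∎

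### A.2 Preliminary lemma

**Lemma 1.** Let $h_{-1}=0$ and let $h_0,\dots,h_J$ take values in $[-1,1]$. Define the bins as in Algorithm 1, and let $t=2^{-J}$. Suppose that, for some $r\le t/2$,
$$P[(h_j-\tau)^2\mathbb 1_{S_{j,l}}]\le r^2\{P(S_{j,l})+t\}\quad\text{for all }j,l.\tag{8}$$
Then (1) implies $R_b(h_J)\le2Mt^2+128(J+1)(M+1)r^2$.

*Proof.* Write $t_j=2^{-j}$, $\epsilon_j=|h_j-\tau|$, $D=|\tau-b|$, and
$$\Theta_j=\sup_{u\ge t_j/2}u\,P(\epsilon_j>u,\ D\le4u).$$
Since $|\tau|\le1$, we have $\Theta_{-1}=0$. Fix $j\ge0$.

We first bound the mass that $h_{j-1}$ places near $b$. Let $w\ge t_j$. If $|h_{j-1}-b|\le w$ and $2^{i+1}w<D\le2^{i+2}w$ for some $i\ge0$, then $\epsilon_{j-1}>2^iw$. Hence
$$P(|h_{j-1}-b|\le w)\le P(D\le2w)+\sum_{i\ge0}\frac{\Theta_{j-1}}{2^iw}\le2Mw+\frac{2\Theta_{j-1}}w.\tag{9}$$

Now let $u\ge t_j/2$ and consider the event $\{\epsilon_j>u,\ D\le4u\}$. The part of it on which $\epsilon_{j-1}>2u$ has probability at most $\Theta_{j-1}/(2u)$. On the remaining part, $|h_{j-1}-b|\le6u$.

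The bin intervals meeting $[b-6u,b+6u]$ lie inside $[b-8u,b+8u]$. There are thus at most $16u/t_j$ of them, and by (9) the corresponding bins have total mass at most $16Mu+\Theta_{j-1}/(4u)$. Sum (8) over these bins, use $t\le t_j$, and apply Markov's inequality to $\epsilon_j^2$. This gives
$$P(\epsilon_j>u,\ D\le4u)\le\frac{\Theta_{j-1}}{2u}+\frac{r^2}{u^2}\Big\{16(M+1)u+\frac{\Theta_{j-1}}{4u}\Big\}.$$
Multiplying by $u$ and using $r\le u$, we obtain
$$\Theta_j\le\tfrac34\Theta_{j-1}+16(M+1)r^2.$$
By induction, $\Theta_J\le64(M+1)r^2$.

To finish, split $R_b(h_J)$ according to the size of $\epsilon_J\le2$. The part with $\epsilon_J\le t$ contributes at most $2Mt^2$. For each $u\in\{t_0,\dots,t_J\}$, the part with $u<\epsilon_J\le2u$ contributes at most $2uP(\epsilon_J>u,D\le4u)\le2\Theta_J$. ∎

### A.3 Proof of Theorem 2

Condition on the rounds before $j$, and fix a bin $S$. Its $H$ fits are independent. Call a fit $g$ *good* if
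$$P[(g-\tau)^2\mathbb 1_S]\le8\,\mathcal E(m,t)\{P(S)+t\}.$$
By Markov's inequality, each fit is good with probability at least $7/8$. By Hoeffding's inequality, at least $3H/4$ are good except with probability $e^{-H/32}$.

At every $x\in S$, at least $H/2$ fits are as far from $\tau(x)$ as their median is. On the event above, at least $H/4$ of these are good. Thus
$$(h_j-\tau)^2\le\frac4H\sum_{g\text{ good}}(g-\tau)^2\quad\text{on }S,$$
which gives (8) with $r^2=32\,\mathcal E(m,t)\le t^2/4$. There are at most $\sum_{j=0}^J(2^{j+1}+1)\le2^{J+3}$ bins in all. A union bound and Lemma 1 complete the proof. ∎

### A.4 Proof of Corollary 1

Let $p=P(S)>0$. The number $k$ of observations of a block that fall in $S$ is binomial$(m,p)$. Given $k$, they are independent draws from the conditional law. The conditional risk is at most $2C_0(k+1)^{-2\rho}$, including when $k=0$. Since $\mathbb E(k+1)^{-1}\le(mp)^{-1}$ and $2\rho\le1$, Jensen's inequality gives
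$$\mathbb E\,P[(g_{m,S}-\tau)^2\mathbb 1_S]\le2C_0\,p\,(mp)^{-2\rho}=2C_0(mt)^{-2\rho}p^{1-2\rho}t^{2\rho}.$$
As $p^{1-2\rho}t^{2\rho}\le p+t$, we get $\mathcal E(m,t)\le2C_0(mt)^{-2\rho}$.

In both cases $m\asymp N/\log^2N$, and the failure probability in Theorem 2 is at most $2^{J+3}/N\to0$.

In (i), $t\asymp N^{-1/4}/\log N$ and $\mathcal E(m,t)=O(N^{-3\rho/2}\log^3N)$. Since $3\rho/2>1/2$, we have $J\mathcal E(m,t)=o(t^2)$, while $t^2=o(N^{-1/2})$.

In (ii), $\mathcal E(m,t)=O(N^{-2\rho/(1+\rho)}\log N)=O(t^2/J)$.

Theorem 2 applies for large $N$ and gives both claims. ∎

## B Proofs for Section 4.1

### B.1 Proof of Theorem 3

Fix a fold and drop its index. Constants $C$ depend only on $M$, $\bar e$ and $K$. Suprema are understood in outer probability where needed. For $\alpha\in\mathcal A$, write $\beta=\beta_\alpha$, $R=R_\beta(\hat\tau)$, $\epsilon=|\hat\tau-\tau|$, and $D=|\tau-\beta|$.

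*The quantile.* Let $\Delta$ be the Kolmogorov distance between the law of $\hat\tau(X)$ and its empirical law on the held-out half. The Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally on $\hat\tau$, gives $\Delta=O_p(n^{-1/2})$.

On the event $\{\tau\le\beta+u,\ \hat\tau>\beta+2u\}$ we have $\epsilon>u$ and $D\le\epsilon$. Its probability is therefore at most $R/u$. The same holds for $\{\tau>\beta-u,\ \hat\tau\le\beta-2u\}$. By (2), for $0<u\le1/M$,
$$P(\hat\tau\le\beta+2u)\ge\alpha+\frac uM-\frac Ru,\qquad P(\hat\tau\le\beta-2u)\le\alpha-\frac uM+\frac Ru.$$
Take any $u>2\sqrt{MR}+2M\Delta$, so that $u/M-R/u>\Delta$. If $u\le1/M$, it follows that $|\hat\beta-\beta|\le2u$. Otherwise $|\hat\beta-\beta|\le2\le2Mu$. Thus
$$\kappa:=|\hat\beta-\beta|\le C(\sqrt R+\Delta).\tag{10}$$

*The selected group.* Let $\pi=\mathbb 1\{\tau\le\beta\}$ and $\hat\pi=\mathbb 1\{\hat\tau\le\hat\beta\}$. Where they differ, $D\le\epsilon+\kappa$, so $D\le2\epsilon$ or $D\le2\kappa$. Hence
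$$P[D|\hat\pi-\pi|]\le2R+4M\kappa^2\le C(R+\Delta^2).\tag{11}$$
For every $u>0$ we also have $P|\hat\pi-\pi|\le Mu+P[D|\hat\pi-\pi|]/u$. Optimizing over $u$ gives
$$P|\hat\pi-\pi|\le C(\sqrt R+\Delta).\tag{12}$$

*The bias.* Let $\hat\Gamma$ be $\Gamma$ with $\hat e,\hat\mu$ substituted. Direct expansion gives
$$\alpha(\hat\phi_\alpha-\phi_\alpha)=(\hat\pi-\pi)(\Gamma-\beta)+\hat\pi(\hat\Gamma-\Gamma)+(\hat\beta-\beta)(\alpha-\hat\pi).$$
The mean of the first term is the left side of (11). The mean of the second is at most $C\Pi_n$ in absolute value, because
$$P[\hat\Gamma-\Gamma\mid X]=(\hat e-e)\Big\{\frac{(\hat\mu-\mu)(X,1)}{\hat e}+\frac{(\hat\mu-\mu)(X,0)}{1-\hat e}\Big\}.$$
Since $P\pi=\alpha$, the mean of the third is at most $\kappa P|\hat\pi-\pi|$ in absolute value. Using (10)–(12), boundedness, and $\alpha\ge M^{-2}$, we obtain uniformly over $\mathcal A$
$$|P(\hat\phi_\alpha-\phi_\alpha)|\le C(R_n+\Delta^2+\Pi_n),\tag{13}$$
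$$\|\hat\phi_\alpha-\phi_\alpha\|_2\le C\big\{(R_n+\Delta^2)^{1/4}+\|\hat e-e\|_2+\|\hat\mu-\mu\|_2\big\}.\tag{14}$$

*The empirical process.* Condition on the data outside the fold. Whatever $\hat\tau$ is, the nested indicators $\mathbb 1\{\hat\tau\le c\}$ have $L_2(P)$ bracketing numbers $O(\eta^{-2})$ at radius $\eta$. The same holds for $\mathbb 1\{\tau\le c\}$. Outside these indicators, the scores are bounded and Lipschitz in the threshold and in $\alpha\ge M^{-2}$. So the classes $\{\phi_\alpha\}$ and $\mathcal F=\{\hat\phi_\alpha-\phi_\alpha\}$ are bounded by $C$ and have bracketing numbers at most $(C/\eta)^C$.

Let $\mathbb G$ be the centered empirical process of the fold, scaled by the square root of its size. The bracketing maximal inequality for bounded classes (van der Vaart, 1998, Lemma 19.36) gives $\mathbb E\sup_{\mathcal F}|\mathbb Gf|\le C$, and likewise for $\{\phi_\alpha\}$. For $0<\sigma\le1/2$, it also gives
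$$\mathbb E\sup_{f\in\mathcal F:\ \|f\|_2<\sigma}|\mathbb Gf|\le C\Big\{\sigma\sqrt{\log(1/\sigma)}+\frac{\log(1/\sigma)}{\sqrt n}\Big\}.\tag{15}$$
The first two bounds and (13), averaged over folds, prove (5).

Under the additional hypotheses, (14) is $o_p(1)$. Choose a deterministic $\sigma_n\to0$, with $\sigma_n\ge n^{-1}$, that exceeds (14) with probability tending to one. Then (13) and (15) prove (6).

The class $\{\phi_\alpha\}$ has a finite bracketing integral and is therefore Donsker, which gives the process limit. For fixed $\alpha$, (14) and the conditional Markov inequality show that the sample mean of $(\hat\phi_\alpha-\phi_\alpha)^2$ is $o_p(1)$. Hence $n\,\widehat{\mathrm{se}}_\alpha^2\to\operatorname{Var}\phi_\alpha$ in probability. This variance is at least $\alpha^{-2}\operatorname{Var}\{(\tau-\beta)_-\}$, which is positive by (2). Slutsky's lemma gives (7). ∎

### B.2 Proof of Theorem 4

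All training sample sizes are of order $n$. Part (b) follows from Corollary 1(i) and Theorem 3. The second and third claims of (a) follow from Theorems 1 and 3, since almost every level is regular.

For the first claim of (a), choose $r_m=o(m^{-1/4})$ with $\mathbb P(\|g_m-\tau\|_2\le r_m)\to1$. Every subsequence of sample sizes has a further subsequence whose training sizes satisfy $\sum\sqrt m\,r_m^2<\infty$. The proofs of Theorems 1(i) and 3 apply along it, and show that coverage tends to $\gamma$ at almost every level. By dominated convergence, the integral tends to zero along that further subsequence. It therefore tends to zero along the whole sequence. ∎

## C Proofs for Section 4.2

In both constructions, $A$ is a fair coin independent of $(X,V)$, where $V\in\{-1,1\}$ has $\mathbb E[V\mid X]=\tau(X)$. We set $Y=(2A-1)V/2$. The CATE is then $\tau$, and $(X,V)$ carries all the information in an observation.

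### C.1 Proof of Theorem 5

*Construction.* Let $X=(X_0,X_1,\dots)$ have independent coordinates. Give $X_0$ the density $f_0(y)=(2-4|y|)_+$, and let the others be uniform on $[-1,1]$. Choose $c\in(0,1/2)$ such that $f_0\ge2c$ within distance $3c$ of the $\alpha$-quantile of $X_0$, for all $\alpha\in\mathcal C$.

We will choose numbers $\eta_j>0$ and integers $n_j$, in the order $\eta_1,n_1,\eta_2,n_2,\dots$. Put
$$t_j=n_j^{-2\rho/(3-\theta)},\qquad a_j=\eta_jt_j.$$
Let $w_j:\mathbb R\to[0,1]$ be a $C^1$ function that equals one within $t_j$ of $\mathcal C$, vanishes beyond distance $3t_j$, and has $|w_j'|\le1/t_j$. Smoothing the indicator of the $2t_j$-neighborhood with a triangular kernel of half-width $t_j$ gives such a function.

The unknown parameters are bits $\omega_j\in\{0,1\}$ and sign vectors $\sigma_j\in\{-1,1\}^{n_j^3}$. Put $\zeta_j=\operatorname{sign}(X_j)\,\sigma_j(\lceil n_j^3|X_j|\rceil)$. For any fixed parameters, the $\zeta_j$ are independent fair signs, independent of $X_0$. Define $\tau_0=X_0$ and
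$$\tau_j=\tau_{j-1}+\omega_j\zeta_j\,b_j(\tau_{j-1}),\qquad b_j(y)=a_jw_j(F_{j-1}(y)),$$
where $F_j$ is the distribution function of $\tau_j$. It depends only on $\omega_1,\dots,\omega_j$.

*Choice of $\eta_j$.* Suppose $\tau_{j-1}$ has a continuous, compactly supported density $f_{j-1}\le3$. Require $\eta_j\le\min(c2^{-j},1/6)$. Then $|b_j|\le\eta_j$ and $|b_j'|\le3\eta_j\le1/2$. If $\omega_j=1$, the density of $\tau_j$ is
$$f_j(y)=\frac12\sum_\pm\frac{f_{j-1}(y_\pm)}{1\pm b_j'(y_\pm)},\qquad\text{where }y_\pm\pm b_j(y_\pm)=y.$$
It is again continuous and compactly supported. There are finitely many possibilities for $f_{j-1}$, each uniformly continuous. We can therefore take $\eta_j$ so small that $\|f_j-f_{j-1}\|_\infty\le c2^{-j}$ for all parameters and every $t_j\le1$.

It follows that $\|f_j-f_0\|_\infty\le c$ and $\|\tau_j-\tau_0\|_\infty\le c$. So $f_j\le3$, and $f_j\ge c$ within $2c$ of its own $\alpha$-quantile for each $\alpha\in\mathcal C$. The uniform limit $\tau=\lim_j\tau_j$ satisfies $|\tau|\le1$ and has a continuous density with the same properties.

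*Choice of $n_j$.* Since $4\rho/(3-\theta)<1/2$, we can let $n_j$ grow so fast that
$$t_{j+1}\le t_j/2,\qquad\sqrt{n_j}\,a_j^2\ge j,\qquad\sum_{i>j}a_i\le\min(ca_j^2/16,\ n_j^{-2}).\tag{16}$$

*The learner.* Set $n_0=0$. On any data set of size $m\in(n_{j-1},n_j]$, let the learner return $\tau_{j-1}$. As $F_{i-1}(\tau_{i-1})$ is uniform, the assumption on $\mathcal C$ gives $\|\tau_i-\tau_{i-1}\|_2^2\le Ct_i^{3-\theta}$. Summing the norms over $i\ge j$ gives $\|\tau-\tau_{j-1}\|_2\le Cn_j^{-\rho}\le Cm^{-\rho}$.

*Separation.* Fix $\alpha\in\mathcal C$ and suppose $\omega_j=1$. Let $\beta$ and $\beta'$ be the $\alpha$-quantiles of $\tau_{j-1}$ and $\tau_j$, so that $|\beta-\beta'|\le a_j$. For $|y-\beta'|\le a_j$ we have $|F_{j-1}(y)-\alpha|\le6a_j\le t_j$. Hence $b_j(y)=a_j$ there, and also $f_{j-1}(y)\ge c$. For $a\ge0$,
$$(u)_--\tfrac12\{(u+a)_-+(u-a)_-\}=\tfrac12(a-|u|)_+.$$
Averaging over $\zeta_j$ and integrating over $y$ therefore gives
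$$\operatorname{CVaR}_\alpha(\tau_j)\le\beta'+\tfrac1\alpha P(\tau_{j-1}-\beta')_--\frac{ca_j^2}{2}\le\operatorname{CVaR}_\alpha(\tau_{j-1})-\frac{ca_j^2}2.$$
If $\omega_j=0$, the two CVaRs are equal. By (16), $\Psi_\alpha$ is within $ca_j^2/16$ of $\operatorname{CVaR}_\alpha(\tau_j)$. So, given the parameters of index below $j$, any estimate within $ca_j^2/8$ of $\Psi_\alpha$ reveals $\omega_j$ by comparison with $\operatorname{CVaR}_\alpha(\tau_{j-1})-ca_j^2/4$.

*Indistinguishability.* Draw all bits and signs independently and uniformly. Take $n=n_j$ and condition on the parameters of index below $j$. These determine every output of the learner available to the procedure.

By (16), replacing $\tau$ by $\tau_j$ changes the law of the sample by at most $1/n_j$ in total variation. The sampled indices $\lceil n_j^3|X_j|\rceil$ are distinct except with probability at most $1/n_j$. When they are distinct, averaging over $\sigma_j$ makes the $V$'s conditionally independent with means $\tau_{j-1}(X)$, whatever $\omega_j$ is. The laws of the sample given $\omega_j=0$ and given $\omega_j=1$ are thus within $3/n_j$.

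For fixed parameters, let $p_j(\alpha)=\mathbb P(|T_{n_j}(\alpha)-\Psi_\alpha|>ca_j^2/8)$. The last two steps show that its prior mean is at least $(1-3/n_j)/2$ for every $\alpha\in\mathcal C$. By Fubini's theorem and the reverse Fatou lemma, some parameter value satisfies $\int\limsup_jp_j\,d\nu\ge1/2$. For that value, $\limsup_jp_j>0$ on a set of $\nu$-measure at least $1/2$. Since $\sqrt{n_j}\,a_j^2\to\infty$, the error is not $O_p(n^{-1/2})$ on this set. ∎

### C.2 Proof of Theorem 6

*Construction.* Put $t=n^{-s/(3s+d)-\eta/3}$. Let $\chi$ be a smooth function supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. For a cube with center $z$ and half-width $h$, and for $v\in[-1,1]$, define
$$f_v(x)=\chi\big((x-z)/h\big)\{v+2(x_1-z_1)/h\}.$$
Within such a cube we take $X=z+(h\xi/2,0,\dots,0)$ with $\xi\in[-1,1]$, so that $f_v(X)=v+\xi$. We use disjoint cubes of two kinds.

- One fixed cube has mass $1-t$. There $\xi$ is uniform and $\tau=c_0f_{v_0}$, where $v_0=(1-2\alpha)/(1-t)$.
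- There are $Q\asymp t^{-d/s}$ pairs of cubes of half-width $C_1t^{1/s}$, each cube having mass $t/(2Q)$. There $\xi$ has density $1-|\xi|$. In pair $i$, set $\tau=tf_{v_i}$ on one cube and $\tau=-tf_{v_i}$ on the other.

Set $\tau=0$ elsewhere. For small $c_0$, large $C_1$ and large $n$, the function $\tau$ lies in the unit Hölder ball for all $v_1,\dots,v_Q\in[-1,1]$.

To the density of $\tau(X)$, the pairs contribute a continuous even function bounded by one. The fixed cube contributes $(1-t)/(2c_0)$ on an interval containing a fixed neighborhood of zero. Moreover,
$$F(0)=(1-t)(1-v_0)/2+t/2=\alpha.$$
So $\beta_\alpha=0$, and all these laws lie in $\mathcal P_{s,d,M}$ for an $M$ depending only on $\alpha,s,d$. With $G(v)=\int_{-1}^1|v+\xi|(1-|\xi|)\,d\xi$, we have
$$\alpha\Psi_\alpha=P(\tau)_-=\text{const}-\frac{t^2}{2Q}\sum_{i=1}^QG(v_i),\tag{17}$$
where the constant does not depend on $v_1,\dots,v_Q$.

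*Two priors.* Since $G''(v)=2(1-|v|)$, the function $G$ is not a polynomial on $[-1,1]$. For any integer $L$, some divided difference of $G$ of order $L+1$ is therefore nonzero. Normalizing the positive and negative parts of its weights gives probability measures $\nu_0,\nu_1$ on $[-1,1]$. They have the same moments up to order $L$, but different integrals of $G$.

Draw the $v_i$ independently from $\nu_0$, or independently from $\nu_1$. By (17) and the law of large numbers, under the two priors $\Psi_\alpha$ lies within $o_p(t^2)$ of two values that are $c_Lt^2$ apart, with $c_L>0$.

*Indistinguishability.* The covariates have the same law under both priors, so condition on them. Consider a pair containing $k$ observations, and reverse the sign of $V$ in its second cube. Then $V_l$ has mean $t(v+\xi_l)$. The likelihood ratio relative to $v=0$ is
$$\prod_{l=1}^k(1+tvZ_l),\qquad Z_l=\frac{V_l}{1+t\xi_lV_l}.$$
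Under $v=0$, the $Z_l$ are independent, with mean zero and variance $(1-t^2\xi_l^2)^{-1}\le2$.

Expand the product and integrate over $v$. Products of the $Z_l$ over distinct index sets are orthogonal, and terms of degree at most $L$ agree under the two priors. If $2kt^2\le1/2$, the squared $L_2$ distance between the two mixture likelihood ratios is therefore at most
$$4\sum_{j>L}\binom kj(2t^2)^j\le8(2kt^2)^{L+1}.$$
The total variation distance for this pair is at most $\sqrt2\,(2kt^2)^{(L+1)/2}$.

Each pair has mean count $\lambda=nt/Q$, and $\lambda t^2\asymp nt^{3+d/s}\le n^{-\eta}$. By Chernoff's bound, all counts are at most $2\lambda+2\log Q$ with probability at least $1-1/Q$. On this event, $2kt^2\le n^{-c}$ for every pair and all large $n$, where $c>0$ does not depend on $L$.

The pairs are conditionally independent under both priors. The two laws of the full sample are thus within
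$$1/Q+\sqrt2\,Q\,n^{-c(L+1)/2}$$
in total variation. As $Q$ grows polynomially in $n$, this tends to zero for a large enough fixed $L$.

Given an estimator $T$, test between the priors by choosing the nearer of the two values of $\Psi_\alpha$. The average error probability of this test is at least $1/2-o(1)$. Since $n^{-2s/(3s+d)-\eta}=o(t^2)$, an error implies $|T-\Psi_\alpha|>n^{-2s/(3s+d)-\eta}$, outside an event of prior probability $o(1)$. The theorem follows. ∎
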